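# Exactly Fair k-Center with Predicted Labels: Ratio 2 Needs a Predictor That Is Accurate on Every Group

Claude

*Autonomous unpublished manuscript*

## ■ A Related Work

Ergun *et al.* [2] and Nguyen *et al.* [3] studied $k$-means and $k$-median given an auxiliary clustering with label error rate $\gamma$. The source paper [1] carried this model to group fair $k$-center. By sampling one center from each auxiliary cluster, it obtains ratio 2 with 1 violation, with probability $(1-\gamma)^k$. Its Lemma 4 also claims ratio 2 without violation for the exact problem (EGFkC), in which every cluster must have the color proportions of the input.

Chierichetti *et al.* [4] introduced fair clustering for two colors. For the EGFkC problem, Rösner and Schmidt [5] gave a 14-approximation, and Bercea *et al.* [6] improved the ratio to 5. Arutyunova *et al.* [7] list 5 as the best known ratio in 2026. Ratio 2 is possible in time $(km)^{O(km)}n^{O(1)}$ for $m$ colors [8]. Fair assignment to *given* centers is NP-hard to approximate below 3 [6], but this does not bind an algorithm that chooses its centers. The lower bound of Thejaswi [9] concerns a different problem, with quotas on the colors of the centers.

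The label error rate ignores colors, so a predictor can be almost perfect and still mislabel most of a small protected group. This suggests a question: **does a fair clustering algorithm need a fair predictor?** For exact fairness it does. We determine the best polynomial-time ratio for accurate predictors and large clusters. It is 2 if accuracy holds within every group, and 3 if it holds only overall.

## ■ B Definitions and Results

An instance consists of a metric space $(C,d)$ on $n$ points, color classes $C_1,\dots,C_m$ and an integer $k$. Let $g=\gcd(|C_1|,\dots,|C_m|)$. A *unit* of color $h$ is $|C_h|/g$ points, and $w_h(A)=g|A\cap C_h|/|C_h|$ counts the units of color $h$ in $A$. A *fair-set* has one unit of every color, and thus $f=n/g$ points. A solution assigns $C$ to at most $k$ centers in $C$ so that every cluster is a union of fair-sets. The number of these fair-sets is the *load* of the center.

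Fix an optimal solution with clusters $P_i^*$, centers $s_i^*$, loads $r_i^*$ and radius $\tau$. Write $B(c)=\{v\in C: d(v,c)\le\tau\}$. Our algorithms try every pairwise distance as $\tau$ and keep the best feasible output, so we analyze only the correct value.

**Definition 1.** An auxiliary clustering $(P_1,\dots,P_k)$ has *label error rate* $\gamma<1/2$ if $|P_i\cap P_i^*|\ge(1-\gamma)\max(|P_i|,|P_i^*|)$ for all $i$. It has *group-wise error rate* $\gamma$ if the same inequalities hold after intersecting all sets with $C_h$, for every color $h$.

We compare the two notions under the common size condition

$$|P_i^*|\ \ge\ 2kf+12\min(k,m)\,\gamma n\qquad\text{for all } i\in[k].\tag{1}$$

**Theorem 1.** Given group-wise error rate $\gamma$ and condition (1), the EGFkC problem has a deterministic polynomial-time 2-approximation with at most $k$ centers and no violation. Any smaller ratio is NP-hard.

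**Theorem 2.** There is a constant $\eta>0$ such that, for every fixed integer $c\ge1$, a 3SAT formula can be mapped in polynomial time to an EGFkC instance, an auxiliary clustering and a value $\gamma\le k^{-c}/100$ with the following properties.

- If the formula is satisfiable, then $\tau=1$, the label error rate is $\gamma$, and (1) holds.
- Otherwise, every solution has radius at least 3, even with $(1+\eta)k$ centers.

**Theorem 3.** The EGFkC problem has a deterministic polynomial-time 3-approximation with no violation in each of two cases:

- (a) every optimal cluster contains at least $k$ fair-sets, and no predictor is given;
- (b) the label error rate is at most $1/(24k^2)$, and the cluster sizes are arbitrary.

Theorem 3 improves the ratio 5 of [6] in both cases, and by Theorem 2 it is optimal in both unless P = NP.

On the satisfiable instances of Theorem 2, the sampling step of [1] succeeds with probability at least 0.99. There, violation 1 permits ratio 2, while violation 0 forces ratio 3. In particular, **Lemma 4 of [1] is false unless NP = RP**, since one could run its algorithm and check the output. The proof in [1] asserts that the unassigned points of each multi-combiner form whole fair-sets, but its network ensures this only for the union of all multi-combiners.

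For clusters of comparable size with a sufficiently large multiple of $k$ fair-sets each, (1) allows $\gamma=\Theta(1/(k\min(k,m)))$. For comparison, $(1-\gamma)^k$ is bounded away from zero only when $\gamma=O(1/k)$. Theorem 2 uses a growing number of colors. For constant $\gamma$ and small clusters, the best ratio remains between 3 and 5.

## ■ C A 2-Approximation with Group-Wise Accurate Labels

The idea is to open centers where the possible clusters overlap, so that neighboring clusters can exchange points within radius $2\tau$. Algorithm 1 does this without extra centers.

Given candidate sets $K_1,\dots,K_k\subseteq C$, let $V_i=\bigcup_{c\in K_i}B(c)$ and $V(Q)=\bigcup_{i\in Q}V_i$. The *overlap graph* on $[k]$ joins $i$ and $j$ if $V_i\cap V_j\ne\emptyset$. A point $t$ *touches* $i$ if $t\in V_i$.

---

**Algorithm 1** LINK-CENTERS

**Input:** An EGFkC instance, an auxiliary clustering, and parameters $\gamma,\tau$

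**Output:** A center set $T_Q$ for each component $Q$ of the overlap graph

1. $K_i\leftarrow\{c\in C: w_h(P_i\setminus B(c))\le\gamma\, w_h(P_i)\text{ for all }h\}$ for each $i$.
2. Compute the overlap graph, and process each component $Q$ by steps 3–7.
3. $T_Q\leftarrow\emptyset$ and $A\leftarrow\emptyset$. Repeat steps 4–7 until $A=Q$.
4. Choose $j\in Q\setminus A$ and $u\in V_j$, with $u\in V(A)$ if $A\neq\emptyset$. Set $T'\leftarrow\{u\}$. Below, $A'$ always denotes the indices in $Q\setminus A$ touched by the current $T'$.
5. While some $v\in V(A')$ has $d(v,T_Q\cup T')>2\tau$, add $v$ to $T'$.
6. If $|T'|>|A'|$, set $K_j\leftarrow K_j\setminus B(u)$ and restart from step 2.
7. $T_Q\leftarrow T_Q\cup T'$ and $A\leftarrow A\cup A'$.

---

**Lemma 1.** Given group-wise error rate $\gamma$, LINK-CENTERS runs in polynomial time and keeps $s_i^*\in K_i$ for all $i$. For each final component $Q$, we have $|T_Q|\le|Q|$, every point of $V(Q)$ is within $2\tau$ of $T_Q$, and the bipartite touching graph on $T_Q\cup Q$ is connected.

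*Proof.* Initially $s_i^*\in K_i$ by Definition 1. Step 4 is possible because $Q$ is connected. Steps 5–7 maintain that $V(A)$ lies within $2\tau$ of $T_Q$ and that $|T_Q|\le|A|$. They also maintain connectivity: $u$ touches an index of $A$ when $A\neq\emptyset$, and each later point of $T'$ touches an index already in $A'$.

We show that step 6 never deletes $s_j^*$. Suppose $s_j^*\in B(u)$. Map $u$ to $j$, and map each other $v\in T'$ to the index $i$ with $v\in P_i^*$. Since $P_i^*\subseteq V_i$ and $v\in V(Q)$, this index is in $Q$ and is touched by $v$. It is not in $A$, because $d(v,T_Q)>2\tau$. Thus $T'$ maps into $A'$.

Two points with the same image $i$ would both lie in $B(s_i^*)$, whereas the points of $T'$ are pairwise more than $2\tau$ apart. Hence $|T'|\le|A'|$, and no deletion occurs.

Each restart deletes a candidate, because $u\in V_j$. So there are at most $kn$ restarts, and each pass takes polynomial time. □

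**Lemma 2.** Under (1), the centers of Lemma 1 admit an exactly fair assignment of radius $2\tau$, computable in polynomial time.

*Proof.* Since $P_i^*\subseteq V_i$ for all $i$, we have $V(Q)=\bigcup_{i\in Q}P_i^*$. So $V(Q)$ is a union of fair-sets.

Whenever a center $t$ touches $i$, fix $c(t,i)\in K_i$ with $t\in B(c(t,i))$. This entire ball is within $2\tau$ of $t$. Root a spanning tree of each touching graph at a center. Each index $i$ then has a parent center $t(i)$, and each non-root center has a parent index.

*Initial assignment.* Assign the set $O_i=P_i\cap B(c(t(i),i))$ to $t(i)$. Assign every remaining point of $V(Q)$ to a center of $T_Q$ within $2\tau$. Definition 1 gives $(1-\gamma)r_i^*\le w_h(P_i)\le r_i^*/(1-\gamma)$, and hence

$$(1-2\gamma)r_i^*\le w_h(O_i)\le(1+2\gamma)r_i^*.$$

As $\sum_i r_i^*=g$, at most $2\gamma g$ units of each color lie outside $\bigcup_i O_i$.

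Define the *spread* of a set $X$ as $\max_h w_h(X)-\min_h w_h(X)$. It is subadditive over disjoint unions and unchanged by removing a fair-set. Let $\mu=\min(k,m)$. The sets $O_i$ contribute at most $4\gamma g$ to the total spread of the initial clusters. The remaining points contribute at most $2\mu\gamma g$, by summing either over centers or over colors. The total is therefore at most $6\mu\gamma g$.

*Repair.* Process the non-root centers from the leaves upward. Suppose $t$ has parent index $i$ and currently holds the set $X$. Move points of $O_i\cap B(c(t,i))$ from $t(i)$ to $t$ until $t$ holds $\lceil\max_h w_h(X)\rceil$ units of every color. The cluster of $t$ never changes again.

We check that enough points are available. Just before this step, the subtree of $t$ holds exactly the points initially assigned to it, and all centers below $t$ have fair clusters. So the spread of $X$ is at most the total initial spread in this subtree. The center $t$ needs at most one unit more than this amount of each color. The children of $i$ have disjoint subtrees, so together they take at most $k+6\mu\gamma g$ units of each color from $O_i$. By (1), this is at most $r_i^*/2$.

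Condition (1) also implies $\gamma\le1/12$. Thus, for every child $t$ of $i$,

$$w_h\big(O_i\cap B(c(t,i))\big)\ge(1-2\gamma)w_h(P_i)\ge(1-2\gamma)(1-\gamma)r_i^*\ge r_i^*/2.$$

Every move is therefore possible. Finally, the root has a fair cluster because $V(Q)$ and all other clusters in it are fair. There are at most $k$ repair steps, each taking polynomial time. □

*Proof of Theorem 1.* Lemmas 1 and 2 give the algorithm. For the lower bound, we pad a standard $k$-center reduction and use one color.

Given a 3SAT formula with $k$ variables and $p$ clauses, create for each variable two literal points and $M$ further points, all at mutual distance 1. Each clause is a point at distance 1 from its literals. All other distances are 2. Radius 1 is attainable exactly when the formula is satisfiable. In that case, labeling points by their variable, and clause points arbitrarily, has error rate $\gamma=p/M$. Then $\gamma n=O(kp)$ for $M\ge p$, so (1) holds for a polynomially large $M$. □

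## ■ D 3-Approximation Algorithms

Connected sets of well-separated centers, and rounding along a tree, come from Khuller and Sussmann [10] and are used in [6]. The change here is to solve a separate LP for each tree edge. Their average leaves one fractional fair-set within reach of both ends of every edge.

A fractional assignment is *fair* if each center receives the same number of units of every color. This number is its load.

**Lemma 3.** Consider a rooted forest on at most $k$ centers, with repeated locations allowed, and an integer for each tree. Call a fair fractional assignment *admissible* if its radius is at most $3\tau$ and each tree has its prescribed integer as total load. Suppose an admissible assignment is given. Suppose also that for each edge $e$ we are given an admissible $x^e$ in which one endpoint receives at least $k$ units of every color from points within $3\tau$ of both endpoints. Then an exactly fair assignment of radius $3\tau$ can be found in polynomial time.

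*Proof.* If there are no edges, the given loads are already integers. Otherwise, average the assignments $x^e$. Each has weight at least $1/k$. So from the summand of each edge we can set aside one unit of every color, taken from one endpoint and within $3\tau$ of both. The remaining assignment is fair.

Process the forest from the leaves upward. A non-root center with current load $r$ receives the fraction $\lceil r\rceil-r$ of the amount set aside for its parent edge. Its parent receives the rest. All non-root loads become integers, and so do the root loads, because the tree totals are integers.

For each color we now have a feasible transportation problem with integer supplies and demands. A maximum flow computation gives an integral solution. Finally, merge clusters with the same center. □

**Lemma 4.** If $r_i^*\ge k$ for all $i$, a solution of radius $3\tau$ can be found in polynomial time without a predictor.

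*Proof.* Start with $K=C$. Consider the LP of fair fractional assignments of $C$ to $K$ with radius $\tau$, with no limit on the number of centers. While some $c\in K$ has maximum possible load less than $k$, delete it. The optimal solution remains feasible, so no $s_i^*$ is deleted.

Join two remaining candidates if their distance is at most $2\tau$. In each component, choose one vertex as a root center. While some vertex is at least two hops from all chosen centers, add a vertex $s$ at exactly two hops from the nearest one. Let $s,c_s,s'$ be a corresponding path, and make the chosen center $s'$ the parent of $s$. The centers are pairwise more than $2\tau$ apart. They lie in distinct optimal clusters, so there are at most $k$ of them.

Every point is within $\tau$ of exactly one component. The points within $\tau$ of a component are the union of the optimal clusters centered in it. Hence the total load of a component is the same integer in every LP solution.

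Every candidate equals or is adjacent to a chosen center. Moving its load to such a center turns any LP solution into an admissible assignment. For the edge $ss'$, take an LP solution in which $c_s$ has load at least $k$, and move this load to $s$. The ball $B(c_s)$ is within $3\tau$ of both $s$ and $s'$, so Lemma 3 applies. Only polynomially many LPs are solved. □

**Lemma 5.** Given label error rate $\gamma\le1/(24k^2)$, a solution of radius $3\tau$ can be found in polynomial time.

*Proof.* Start with $K_i=\{c\in C:|B(c)\cap P_i|>|P_i|/2\}$, which contains $s_i^*$. Define $V_i$ as in Section C. The balls of any two members of $K_i$ intersect, so $V_i$ is within $3\tau$ of every member of $K_i$.

Consider the LP with variables $r_i$ and $x_{iv}\ge0$, where $x_{iv}=0$ for $v\notin V_i$:

$$\sum_i x_{iv}=1,\qquad \sum_{v\in C_h}x_{iv}=\frac{r_i|C_h|}{g},\qquad \sum_{v\in P_i}x_{iv}\ge(1-\gamma)\max(|P_i|,fr_i).$$

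The optimal solution $x^*$ is feasible. In any feasible solution, $|P_i|/2\le fr_i\le2|P_i|$. The row $x_i$ is within $\ell_1$-distance $\gamma|P_i|+\gamma fr_i\le3\gamma|P_i|$ of the indicator vector of $P_i$.

Call $i$ *small* if $|P_i|<2kf$, and *large* otherwise. Large indices have $r_i\ge k$, and

$$\sum_{i\text{ small}}\|x_i-x_i^*\|_1\le6\gamma\sum_{i\text{ small}}|P_i|<f/2.\tag{2}$$

A *block* is a single small index or a component of the overlap graph induced on the large indices. For a block $Q$ of large indices,

$$f\sum_{i\in Q}r_i=|V(Q)|-\sum_{i\text{ small}}\ \sum_{v\in V(Q)}x_{iv}.$$

By (2), the load of every block differs from its optimal load by less than $1/2$. Rounding one LP solution therefore reveals all optimal block loads. Add them to the LP as equalities.

For each large $i$ and each $c\in K_i$, test whether this LP is feasible with row $i$ restricted to $B(c)$. If a test fails, delete $c$ from $K_i$ and recompute the LP, the blocks and their loads. No $s_i^*$ is deleted. After at most $kn$ deletions, all tests succeed.

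Root a spanning tree of each block, and give the root any of its candidates as center. For a child $j$ of $i$, choose $s_j\in K_j$ and $c\in K_i$ with $B(s_j)\cap B(c)\ne\emptyset$. Every LP solution is admissible for these centers. In the test solution for $(i,c)$, the center $s_i$ receives at least $k$ units of every color from $B(c)$. This ball is within $3\tau$ of both $s_i$ and $s_j$, so Lemma 3 applies. □

Lemmas 4 and 5 prove Theorem 3.

## ■ E Hardness with Nearly Perfect Labels

Theorem 1 shows what a reduction must prevent: an algorithm may move centers onto shared points and use them to repair the loads. We use two kinds of small groups. One kind forces most clusters to keep a center in a prescribed region. The other makes the loads of these centers solve a hard integer system.

We use the PCP theorem [11] and parallel repetition [12], in the regular form of [13]. For every $\delta>0$ there are a constant $D$, a finite alphabet $\Sigma$ with $|\Sigma|\ge3$, and a polynomial-time reduction from 3SAT to *Label Cover*, as follows. The output is a bipartite graph $(U,W,E)$ with maps $\pi_e:\Sigma\to\Sigma$. All degrees lie in $[1,D]$, and all vertices of $U$ have the same degree. A labeling satisfies $e=(v,w)$ if $\pi_e$ maps the label of $v$ to that of $w$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than $\delta|E|$ edges.

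The next two lemmas adapt standard decoding arguments: integer combinations of labels as in [14], and long-code covering tests as in [15].

**Lemma 6.** There are constants $\Delta$ and $\varepsilon_0\in(0,1)$ and a polynomial-time reduction from 3SAT to a system of equations $\sum_{x\in e}x=1$ in $b$ variables with the following properties. Each equation has between 2 and $\Delta$ variables, and each variable occurs in at most $\Delta$ equations.

- If the formula is satisfiable, the system has a 0/1 solution.
- Otherwise, for every set $Z$ of at most $\varepsilon_0b$ variables, the equations that avoid $Z$ have no solution in integers $\ge-2$.

*Proof.* Take Label Cover with $\delta=1/10$. Use variables $x_{v,A}$ for $v\in U$ and $\emptyset\ne A\subsetneq\Sigma$, and $y_{w,\rho}$ for $w\in W$ and $\rho\in\Sigma$. Write $x_{v,\ell}$ for $x_{v,\{\ell\}}$. For all $v,A,w,\rho$ and all edges $e=(v,w)$, impose

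$$x_{v,A}+\sum_{\ell\notin A}x_{v,\ell}=1,\qquad \sum_{\rho'} y_{w,\rho'}=1,\qquad \sum_{\ell\in\pi_e^{-1}(\rho)}x_{v,\ell}+\sum_{\rho'\ne\rho}y_{w,\rho'}=1.$$

Sizes and occurrences are bounded by a constant. A satisfying labeling gives a 0/1 solution by taking indicators.

Let $\varepsilon_0=1/(2^{|\Sigma|+3}D)$. Since $b\le2^{|\Sigma|+1}|E|$, at least $3/4$ of the edges have no variable of either endpoint in $Z$. Suppose the equations avoiding $Z$ have a solution in integers $\ge-2$, and consider such an edge $e=(v,w)$.

The first family of equations gives $\sum_\ell x_{v,\ell}=1$ and $x_{v,A}=\sum_{\ell\in A}x_{v,\ell}$. So the negative values $x_{v,\ell}$ sum to at least $-2$, and the positive ones sum to at most 3. At most five are nonzero. Give $v$ a random label with $x_{v,\ell}\ne0$, and give $w$ a fixed label $\rho$ with $y_{w,\rho}\ne0$.

The other equations give $\sum_{\ell\in\pi_e^{-1}(\rho)}x_{v,\ell}=y_{w,\rho}\ne0$. Hence $e$ is satisfied with probability at least $1/5$. As $3/20>\delta$, the formula is satisfiable. □

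**Lemma 7.** Fix a finite set $\Lambda$, a constant $\eta>0$ and an integer $q\ge1$. There is a polynomial-time reduction from 3SAT to a set $\mathcal G$ with $|\mathcal G|\ge q$ and a family $\mathcal F$ of constant-size subsets of $\mathcal G\times\Lambda$ with the following properties.

- If the formula is satisfiable, there is $\kappa:\mathcal G\to\Lambda$ such that every $F\in\mathcal F$ contains at least $q$ pairs $(G,\kappa(G))$.
- Otherwise, every $Y\subseteq\mathcal G\times\Lambda$ whose projection to $\mathcal G$ has size at least $\eta|\mathcal G|$ contains a member of $\mathcal F$.

*Proof.* Choose $t$ with $|\Lambda|(1-1/|\Lambda|)^t\le\eta/4$. Take Label Cover with $\delta<\eta/(4t^2)$. By taking disjoint copies, we may assume that $|U|$ exceeds any given constant. Let $\mathcal G=U\times\Lambda^\Sigma$, and define

$$R(v,\ell)=\{((v,\psi),\psi(\ell)):\psi\in\Lambda^\Sigma\}.$$

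Take two edges $e=(v,w)$ and $e'=(v',w)$, possibly equal. A subset of $(\{v,v'\}\times\Lambda^\Sigma)\times\Lambda$ is a *test* if it meets $R(v,\ell)\cup R(v',\ell')$ whenever $\pi_e(\ell)=\pi_{e'}(\ell')$. Let $\mathcal F$ consist of all unions of $q$ pairwise disjoint tests. Given a satisfying labeling $(\ell_v)$, the graph of $\kappa(v,\psi)=\psi(\ell_v)$ meets every test. This proves the first property.

Now suppose $Y$ contains no test and its projection has size at least $\eta|\mathcal G|/2$. Let $L_v=\{\ell:R(v,\ell)\cap Y=\emptyset\}$. If $(v,\psi)$ is in the projection, then $\psi(L_v)\ne\Lambda$. When $|L_v|\ge t$, this holds for at most an $\eta/4$ fraction of the functions $\psi$. So at least an $\eta/4$ fraction of the vertices of $U$ have $|L_v|<t$. Call them *short*.

For any $e,e'$ as above, the part of $Y$ over $v,v'$ is not a test. Hence some $\ell\in L_v$ and $\ell'\in L_{v'}$ satisfy $\pi_e(\ell)=\pi_{e'}(\ell')$. In particular, the lists are nonempty.

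Label each short $v$ randomly from $L_v$. For each $w$ with a short neighbor, fix an edge $e'=(v',w)$ to one such neighbor, and label $w$ by $\pi_{e'}(\ell')$ for an independent random $\ell'\in L_{v'}$. Every edge at a short vertex is satisfied with probability at least $1/t^2$. Since $\eta/(4t^2)>\delta$, the formula is satisfiable.

For an unsatisfiable formula, we can therefore remove tests from $Y$ until its projection falls below $\eta|\mathcal G|/2$. Tests have constant size and $|\mathcal G|$ is large, so we obtain $q$ disjoint tests. □

We now construct the instance of Theorem 2, starting from the system of Lemma 6.

**Keys.** An equation with $s$ variables has a *pool* of $2s+1$ positions, numbered $0,\dots,2s$. A permutation $\theta$ of these positions gives the $j$-th variable the *window* $\{\theta(0),\theta(2j-1),\theta(2j)\}$. The position $\theta(0)$ is common, and the other two are private.

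Greedily divide the equations into at most $\Delta^3$ classes, so that equations in a class have equal size and share no variable. A *key* consists of one permutation per class and one unused bit. The set $\Lambda$ of keys has size bounded by a constant. The equations of one variable lie in distinct classes, which gives the following property.

> (K) For any variable, and any choice of three positions in each of its pools, at least two keys give it exactly these windows.

**Parameters.** Let $\eta=\varepsilon_0/(30\Delta)$ and $q=\lceil2/\eta\rceil$. Apply Lemma 7 to the same formula. Each $G\in\mathcal G$ will hold one copy of the equation system. A *selector* is a pair $\sigma=(G,x)$, where $x$ is a variable. Set

$$N=b|\mathcal G|,\quad J=\lceil\eta N\rceil,\quad k=N+J+1,\quad M=200|\Lambda|k^{c+4},\quad R=4N|\Lambda|M.$$

Since $N\ge q$, we have $k\le(1+2\eta)N$. Also $Jq\ge2N$.

**Locations.** Build a graph with the following vertices and edges.

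- A selector $\sigma$ has a *home* and one *row* $(\sigma,\lambda)$ for each $\lambda\in\Lambda$. These form a clique $\Omega_\sigma$.
- Each $G$ has its own copy of every pool. The row $((G,x),\lambda)$ is adjacent to the windows of $x$ under $\lambda$ in these copies. The copies in $G$ for equations containing $x$ are the *pools of* $(G,x)$.
- For $j=0,\dots,J$, *column* $j$ consists of a *hub*, a *stock*, and one *port* for each row. The hub is adjacent to the stock and to the ports of its column. Each port is also adjacent to its row.

Two distinct points have distance $\max(1,\ell)$, where $\ell$ is the graph distance of their locations. This is a metric.

From each $F\in\mathcal F$, form sets of rows by replacing every $(G,\lambda)\in F$ with a row $((G,x),\lambda)$, choosing the variables in all possible ways. The resulting family $\mathcal F'$ has polynomial size.

**Colors and points.** There is a *bulk color*, a *pool color* for each pool in each $G$, and a *test color* $(F,j)$ for each $F\in\mathcal F'$ and $j\in[J]$. A bulk unit is $a=m(M+1)$ points, where $m$ is the number of colors. A unit of any other color is one point. Place the points as follows.

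1. The clique $\Omega_\sigma$ holds $M$ bulk units, with one point on each row and the rest at the home. The home also holds $M-2$ units of the color of each pool of $\sigma$, and $M$ units of every other pool color.
2. Each pool position holds one unit of its pool's color.
3. In column 0, the port of each row of $\sigma$ holds one bulk unit and $M+1$ units of every test color. It also holds one unit of every pool color except those of the pools of $\sigma$.
4. In column $j\ge1$, the port of a row holds $M$ units of color $(F,j)$ for each $F$ containing that row.
5. Each hub holds one bulk point. For $j\ge1$, fill the stock so that column $j$ has $R+qM$ units of each color $(F,j)$, $F\in\mathcal F'$, and $R$ units of every other color.
6. Fill the stock of column 0 so that every color has $g=(J+1)R+NM$ units in total.

Step 5 is possible because the ports of such a column hold at most $N|\Lambda|M$ units of any color. Before step 6, a test color has $JR+qM+N|\Lambda|(M+1)$ units, and any other color has at most $JR+NM+N|\Lambda|+1$ units. So step 6 is possible, and the stock of column 0 receives at least $R-N|\Lambda|-1$ bulk units. The greatest common divisor of the color sizes is $g$, so these units agree with Section B. The instance has polynomial size.

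The auxiliary clusters are the cliques $\Omega_\sigma$ and the columns. Pool points get the label of column 0. Set $\gamma=2N/M\le k^{-c}/100$.

**Lemma 8.** If the formula is satisfiable, then $\tau=1$, and some optimal solution satisfies (1) and gives the auxiliary clustering label error rate $\gamma$.

*Proof.* Take a 0/1 solution from Lemma 6 and a map $\kappa$ from Lemma 7. For $\sigma=(G,x)$, let $X_\sigma$ be the value of $x$, and open a center on the row $(\sigma,\kappa(G))$. We give it load $M+X_\sigma$ as follows.

The center takes all points of $\Omega_\sigma$ and its private pool positions. If $X_\sigma=1$, it also takes its common pool positions. By the equations, every pool point is taken exactly once.

Each $F\in\mathcal F'$ contains at least $q$ opened rows. Choose exactly $q$ of them. For every $j\in[J]$, they each take the $M$ units of color $(F,j)$ from their port in column $j$. Every opened row then takes whatever it still lacks from its port in column 0, which suffices by step 3.

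Open all hubs, and assign to each the remaining points of its column. For $j\ge1$, these are exactly $R$ units of every color. The remainder in column 0 is then fair as well, with load at least $R-N\ge M$. The radius is 1, which is optimal.

The only mislabeled points are those that a selector takes from outside its clique. Each selector takes at most $a+(m-1)(M+1)\le2f$ such points. Every optimal cluster has at least $Mf$ points, so the label error rate is at most $2N/M$.

Finally, $g\le5k^2|\Lambda|M$ gives $2kf+12k\gamma n\le(2k+120|\Lambda|k^4)f\le Mf$. Thus (1) holds. □

**Lemma 9.** If the formula is unsatisfiable, every exactly fair assignment of radius less than 3 uses more than $(1+\eta)k$ centers.

*Proof.* Such an assignment has radius at most 2. Call a row *active* if it or a neighboring location holds a center. Call $G$ *full* if all its rows are active. Let $p_G$ be the number of centers on the pools of $G$ or on the ports of its rows, and call these centers *outer*.

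*Step 1: more than $(1-\eta)|\mathcal G|$ elements of $\mathcal G$ are full.* Otherwise, apply Lemma 7 to the set of pairs $(G,\lambda)$ for which some row $((G,x),\lambda)$ is inactive. This gives $F\in\mathcal F'$ with no active row.

For $j\ge1$, the points of color $(F,j)$ in column $j$ lie on the stock and on ports of rows of $F$. Only centers in column $j$ can serve them. So these centers have total load at least $R+qM$. Likewise, the bulk stock of column 0 forces load at least $R-N|\Lambda|-1$ onto centers in column 0. All loads sum to $g$, so

$$JqM\le NM+N|\Lambda|+1<2NM.$$

This contradicts $Jq\ge2N$.

*Step 2: every $G$ has $p_G>\varepsilon_0b/\Delta$.* Let $Z$ be the set of variables $x$ such that some row of $(G,x)$ is adjacent to an outer center. Then $|Z|\le\Delta p_G$. Let $z_x$ be the total load of the centers in $\Omega_{(G,x)}$. It is an integer by exact fairness.

Consider an equation $e$ of size $s$ that avoids $Z$, and let $h$ be the color of its pool in $G$. Any center within distance 2 of this pool lies in one of the cliques $\Omega_{(G,x)}$ with $x\in e$. Any center within distance 2 of the home of such a clique lies in that clique.

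Conversely, a center in one of these cliques reaches only its clique, the pools and ports of its selector, hubs, and other rows. Among these locations, color $h$ occurs only at its own home and in the pool of $e$. Counting color $h$ gives

$$z_x\ge M-2\quad(x\in e),\qquad \sum_{x\in e}z_x=s(M-2)+(2s+1)=sM+1.$$

Thus the integers $z_x-M$ solve all equations avoiding $Z$, and are at least $-2$ on these equations. Lemma 6 gives $|Z|>\varepsilon_0b$.

*Step 3: a full $G$ has at least $b+p_G/3$ centers on its cliques, pools and ports.* Suppose $b'$ of its selectors have no center in their clique. Call a pool with $2s+1$ positions *crowded* if it holds at least $2s-1$ centers.

Consider one of the $b'$ selectors that has no crowded pool. Each of its pools has three positions without centers. By (K), two of its rows are adjacent to no pool center. Both rows are active, so each has a center on one of its ports.

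A crowded pool is shared by $s\ge2$ selectors and holds at least $2s-1\ge3s/2$ centers. Together, the two cases give $p_G\ge3b'/2$. The number of centers is therefore at least $b-b'+p_G\ge b+p_G/3$.

By Steps 2 and 3, each full $G$ uses more than $(1+10\eta)b$ centers, and distinct $G$ use disjoint locations. By Step 1, the total exceeds

$$(1-\eta)(1+10\eta)N\ \ge\ (1+8\eta)N\ >\ (1+\eta)(1+2\eta)N\ \ge\ (1+\eta)k.\qquad\square$$

Lemmas 8 and 9 prove Theorem 2.
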